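# An entropy proof that almost all binary functions have large variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kůrková and Sanguineti proved that a uniformly random $\{-1,1\}$-valued function on $m$ points has variation at least $1/\varepsilon$ with respect to a dictionary of $k$ binary units, except with probability at most $2k\,e^{-m\varepsilon^2/2}$. A short self-contained proof of this theorem is given, with no loss in constants or in the range of parameters. Output weights are read as probabilities and a single hidden unit is drawn at random. The theorem then follows from one application of the subadditivity of entropy, without a geometric lower bound on variation, a tail inequality, or a union bound. The consequences for perceptrons are derived in full.

*Keywords:* Shallow networks; Model complexity; Variational norm; Entropy; Perceptrons

## 1. Introduction

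A shallow network computes a linear combination of functions from a dictionary $G$ of hidden units. The $G$-variation of a function $f$ is a lower bound on the sum of the absolute values of the output weights in any such representation of $f$. So a function with large variation needs many units or large weights.

Kůrková and Sanguineti [1, Theorem 5.2] showed that large variation is typical. If $G$ consists of $k$ functions with values in $\{-1,1\}$ on a set of $m$ points, $f$ is a uniformly random function of the same kind, and $\varepsilon\in(0,1)$, then

$$\Pr\big(\|f\|_G\ge 1/\varepsilon\big)\ \ge\ 1-2k\,e^{-m\varepsilon^2/2}. \tag{1}$$

They concluded that the variation of almost every function on $\{0,1\}^d$ with respect to perceptrons is exponential in $d$.

Their proof has three stages. A geometric bound from [2], akin to the discriminator lemma of [3], shows that a function of small variation correlates with some unit. The Chernoff bound shows that correlation with a fixed unit is unlikely. A union bound covers the dictionary. Their later work on approximation errors and product distributions also rests on concentration inequalities, of Chernoff–Hoeffding [4,5] or McDiarmid [6] type. Related results on boosting pass through correlations and Rademacher averages [7]. The shortest earlier proof of (1) known to us is the three-stage argument, with its first stage verified directly from the definition of variation.

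A second known method samples about $\varepsilon^{-2}\ln m$ units, recovers $f$ as their majority, and counts majorities (see, e.g., [8, Section 5.2]). Because of the factor $\ln m$, it does not cover the whole range in which (1) is informative.

Here we sample just one unit. The function $f$ is determined by this unit together with the record of where the two agree. The unit carries entropy at most $\ln 2k$, and each of the $m$ entries of the record is a sign with mean exactly $\varepsilon$. Adding these entropies gives (1).

The ingredients are classical. Sampling units according to their weights is Maurey's device [9], applied to networks by Barron [10]. The entropy count is modeled on the standard estimate of the volume of a Hamming ball [11, Theorem 3.1] and on the converse to Shannon's rate-distortion theorem [12, Chapter 10]. Our contribution is their combination into a proof of (1), which we have not seen elsewhere.

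Section 2 fixes notation and proves the facts about entropy that we need. Section 3 proves the theorem, Section 4 applies it to perceptrons, and Section 5 compares the proofs.

## 2. Preliminaries

Let $X$ be a set with $\operatorname{card}X=m\ge1$, and let $\mathcal B(X)$ be the set of all functions $X\to\{-1,1\}$. For a nonempty *dictionary* $G\subseteq\mathcal B(X)$, put $G^\pm:=G\cup -G$. The *$G$-variation* of $f$ is

$$\|f\|_G:=\inf\{c>0\mid f/c\in\operatorname{conv}G^\pm\},$$

with $\inf\emptyset=\infty$. The definition in [1] takes the closure of the convex hull, which changes nothing because $G$ is finite. Since $\operatorname{conv}G^\pm$ is closed, convex, and contains $0$, for $\varepsilon>0$ we have

$$\|f\|_G\le1/\varepsilon\iff \varepsilon f\text{ is the mean of a probability distribution on }G^\pm. \tag{2}$$

The *entropy* of a random variable $Y$ with finitely many values and probability mass function $p$ is $H(Y):=\mathrm E\ln(1/p(Y))$. A $\{-1,1\}$-valued variable with mean $t$ has entropy

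$$h(t):=-\tfrac{1+t}2\ln\tfrac{1+t}2-\tfrac{1-t}2\ln\tfrac{1-t}2,$$

where $0\ln0:=0$. The following facts are standard [11,12].

**Lemma 2.1.**

(i) *If $Y$ has $r$ possible values, then $H(Y)\le\ln r$, with equality when $Y$ is uniform.*

(ii) *If $Y$ is determined by $Y_1,\dots,Y_n$, which need not be independent, then $H(Y)\le\sum_iH(Y_i)$.*

(iii) *$h(t)\le\ln2-t^2/2$ for $t\in[-1,1]$.*

**Proof.** (i) By concavity of the logarithm, $H(Y)\le\ln\mathrm E(1/p(Y))\le\ln r$. The uniform case is immediate.

(ii) Let $Z=(Y_1,\dots,Y_n)$ have mass function $p$ and marginals $p_i$. Each value of $Z$ is at most as probable as the value of $Y$ that it determines, so $H(Y)\le H(Z)$. By concavity,

$$H(Z)-\sum_iH(Y_i)=\mathrm E\ln\frac{\prod_ip_i(Y_i)}{p(Z)}\le\ln\sum_{y_1,\dots,y_n}\prod_ip_i(y_i)=0.$$

(iii) We have $h(0)=\ln2$, $h'(0)=0$, and $h''(t)=-1/(1-t^2)\le-1$ on $(-1,1)$. The endpoints follow by continuity. □

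## 3. Counting functions with small variations

The next theorem contains (1), because $K\le 2k$.

**Theorem 3.1.** *Let $\operatorname{card}X=m$, $G\subseteq\mathcal B(X)$, $K:=\operatorname{card}G^\pm$, and $\varepsilon\in(0,1)$. For $f$ uniformly distributed on $\mathcal B(X)$,*

$$\Pr\big(\|f\|_G>1/\varepsilon\big)\ \ge\ 1-K\,e^{-m\varepsilon^2/2}.$$

**Proof.** Let $A$ be the set of functions in $\mathcal B(X)$ with variation at most $1/\varepsilon$. We may assume that $A\neq\emptyset$. Draw $f$ uniformly from $A$ and then, using (2), draw $g\in G^\pm$ with conditional mean $\varepsilon f$.

For each $x\in X$, the sign $z_x:=f(x)g(x)$ has mean $\mathrm E\big(\varepsilon f(x)^2\big)=\varepsilon$. Since $f(x)=g(x)z_x$, the unit $g$ and these $m$ signs determine $f$. By Lemma 2.1,

$$\ln\operatorname{card}A=H(f)\le H(g)+\sum_{x\in X}H(z_x)\le\ln K+m\,h(\varepsilon)\le \ln K+m\Big(\ln2-\frac{\varepsilon^2}2\Big). \tag{3}$$

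Hence $2^{-m}\operatorname{card}A\le Ke^{-m\varepsilon^2/2}$. □

**Remark 3.2.** The count can also be written without parts (i) and (ii) of Lemma 2.1. The weights $q(z):=\prod_x\frac{1+\varepsilon z(x)}2$ sum to $1$ over $z\in\mathcal B(X)$. For fixed $f\in A$ and $g$ drawn as above, linearity of expectation gives $\mathrm E\ln q(fg)=-m\,h(\varepsilon)$. So $q(fg)\ge e^{-mh(\varepsilon)}$ for some $g\in G^\pm$, and

$$e^{-mh(\varepsilon)}\operatorname{card}A\ \le\sum_{g\in G^\pm}\ \sum_{f\in\mathcal B(X)}q(fg)=K.$$

The inequalities in (3) do not use independence of the values of $f$. They therefore apply to non-uniform distributions, whose practical relevance is pointed out in [1, Section 6]. The resulting estimate has the form of the information bounds of Russo and Zou [13].

**Corollary 3.3.** *For a random $f\in\mathcal B(X)$ with an arbitrary distribution, and with $1/\infty:=0$,*

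$$\mathrm E\,\frac1{\|f\|_G}\ \le\ \sqrt{\frac{2\big(\ln K+m\ln2-H(f)\big)}m}.$$

**Proof.** Denote the left-hand side by $\mu$. Given $f$, draw $g\in G^\pm$ with mean $f/\|f\|_G$. Each sign $f(x)g(x)$ has mean $\mu$, so as in (3), $H(f)\le\ln K+m(\ln2-\mu^2/2)$. □

## 4. Variation with respect to perceptrons

For a finite $X\subset\mathbb R^d$, let $S_d(X)$ be the dictionary of *signum perceptrons* $x\mapsto\operatorname{sgn}(v\cdot x+b)$ on $X$, where $v\in\mathbb R^d$, $b\in\mathbb R$, and $\operatorname{sgn}0:=1$. To apply Theorem 3.1 we need only its size. The estimate is due to Schläfli and Cover (see [14]) and is quoted in [1]. We include the usual proof.

**Lemma 4.1.** *Let $X\subset\mathbb R^d$ have $m$ points. Then $S_d(X)=-S_d(X)$ and*

$$\operatorname{card}S_d(X)\le2\sum_{i=0}^d\binom{m-1}i.$$

*If $m>d$, then also $\operatorname{card}S_d(X)\le 2m^d/d!$.*

**Proof.** A small increase of $b$ makes $v\cdot x+b$ nonzero on $X$ without changing the perceptron. Negating $v$ and $b$ then negates the perceptron, which proves the symmetry.

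Fix $x_0\in X$. Half of the perceptrons equal $1$ at $x_0$. After rescaling, each of these has the form $\operatorname{sgn}(1+v\cdot(x-x_0))$, with $v$ outside the $m-1$ hyperplanes $\{v\mid 1+v\cdot(x-x_0)=0\}$, $x\ne x_0$. The perceptron depends only on the region of this arrangement that contains $v$. Thus $\operatorname{card}S_d(X)\le2R(m-1,d)$, where $R(n,d)$ is the largest number of regions into which at most $n$ hyperplanes cut $\mathbb R^d$.

A new hyperplane adds one region for each piece into which the earlier ones cut it. Hence

$$R(n,d)\le R(n-1,d)+R(n-1,d-1),\qquad R(0,d)=R(n,0)=1,$$

and Pascal's rule gives $R(n,d)\le\sum_{i\le d}\binom ni$.

The same recursion gives $R(n,d)\le(n+1)^d/d!$ for $n\ge d$. This is trivial for $d=0$. For $n=d$, it follows from $R(d,d)\le2^d$ and the arithmetic–geometric mean inequality $d!\le((d+1)/2)^d$. For $n>d\ge1$, induction gives $R(n,d)\le(n^d+dn^{d-1})/d!\le(n+1)^d/d!$. □

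Let $P_d$ be the dictionary of the $2^d$ *generalized parities* $x\mapsto(-1)^{u\cdot x}$ on $\{0,1\}^d$, where $u\in\{0,1\}^d$.

**Corollary 4.2.** *Let $f$ be uniformly distributed on $\mathcal B(X)$ and let $\varepsilon\in(0,1)$.*

(i) *If $X\subset\mathbb R^d$ has $m>d$ points, then*

$$\Pr\big(\|f\|_{S_d(X)}>1/\varepsilon\big)\ge1-2\,\frac{m^d}{d!}\,e^{-m\varepsilon^2/2}.$$

(ii) *If $X=\{0,1\}^d$ and $d\ge2$, then $\Pr\big(\|f\|_{S_d(X)}>1/\varepsilon\big)\ge1-2^{d^2}e^{-2^{d-1}\varepsilon^2}$.*

(iii) *If $X=\{0,1\}^d$, then $\Pr\big(\|f\|_{P_d}>1/\varepsilon\big)\ge1-2^{d+1}e^{-2^{d-1}\varepsilon^2}$.*

**Proof.** Part (i) is Theorem 3.1 with the bound on $K$ from Lemma 4.1. Part (ii) is the case $m=2^d$, since $d!\ge2$. For (iii), use $K\le2^{d+1}$. □

Taking $\varepsilon=2^{-d/4}$ in (ii) gives

$$\Pr\big(\|f\|_{S_d(\{0,1\}^d)}>2^{d/4}\big)\ \ge\ 1-\exp\big(d^2\ln2-2^{d/2-1}\big),$$

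which tends to $1$ as $d\to\infty$. This is the exponential lower bound announced in the abstract of [1].

Part (i) is [1, Corollary 5.6] with $2$ in place of $4$. That statement omits the condition $m>d$, but some restriction is needed: when $m=1$, both functions in $\mathcal B(X)$ have variation $1$ for every $d$. Parts (ii) and (iii) imply the estimates given by the proof of [1, Corollary 5.4], whose displayed exponents appear to be misprinted.

## 5. Discussion

The proof in [1] is already short once its geometric bound and the Chernoff bound are granted. It fixes a unit and asks how often a random function correlates with it. That is a question about the tail of a sum, and answering it takes an exponential moment, independence, Markov's inequality, and the optimization of a parameter. The answers are then summed over the dictionary.

We draw the function first and let its network choose the unit. The definition of variation then gives the exact distribution of each sign $z_x$. Subadditivity needs nothing about their joint distribution, so there is no tail to estimate and no parameter to tune. The three stages become the single line (3), which rests on the concavity of the logarithm and one second derivative.

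The two proofs give the same constant because the weight $q$ in Remark 3.2 is the tilted distribution behind the Chernoff bound. Omitting the last step of (3) replaces $\varepsilon^2/2$ by the larger exponent $\ln2-h(\varepsilon)$. This improvement, like the replacement of $2k$ by $K$, could also be obtained from the sharp one-sided Chernoff bound, so we claim novelty only for the route to the theorem.
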